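# Incremental Sparsification for Nonlinear Graph-Based Semi-Supervised Learning: Node-Wise Guarantees and the Optimal Space Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsification reduces the memory needed by graph-based semi-supervised learning (SSL), but its learning guarantees concern the quadratic regularizer, which degenerates when labels are scarce. For nonlinear regularizers such as the $p$-Laplacian, known sparsifiers approximate the objective, and this does not control the predictions. In this paper we determine how much memory the predictions require. For every $1<p<\infty$, one pass over the edges, made without seeing the labels, yields a graph with $\widetilde O(n\,\varepsilon^{-\max\{2,\,2p-2\}})$ edges on which, with high probability, the prediction at *every node* is within $\varepsilon$ of the exact one. The result holds for all connected graphs with polynomially bounded weights and extends to convex regularizers of power growth. We prove that the exponent is optimal among all one-pass algorithms, even with three labels and one test node. The two limiting methods, min-cut and Lipschitz learning, require $\Omega(n^2)$ bits at constant accuracy.

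## 1 Introduction

Graph-based SSL extends a few labels to all $n$ nodes of a similarity graph by minimizing a penalty on the differences across its $m$ edges. The quadratic penalty gives the *harmonic function solution* (HFS) [29]. On large graphs the nodes often fit in memory while the edges do not. Calandriello, Lazaric, Valko and Koutis [9] therefore proposed to read the edges in blocks, maintain a spectral sparsifier [15, 27], and learn on the sparsifier. They bound the resulting generalization error in terms of the extreme nonzero eigenvalues of the Laplacian. The bound is informative only when the spectral gap is large relative to the regularization. Later work reduced the space of the sparsifier [18] and adapted sparsification to smoothing and ridge-regularized problems [8, 25]. The learning guarantees in these papers again concern the quadratic penalty and errors aggregated over the nodes.

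With few labels, however, HFS tends to be nearly constant away from them [23]. A standard remedy is to penalize the $p$-th power of the differences [3, 12, 26]. The resulting family runs from min-cut learning [7] at $p=1$ to Lipschitz learning [19] at $p=\infty$. Fast solvers are available [1, 21], but they revisit the whole graph many times.

Nonlinear *objectives* can be sparsified. Jambulapati *et al.* [13] approximate sums of losses of at most quadratic growth with $\widetilde O(n/\varepsilon^2)$ terms. Adil *et al.* [1] use spanners to approximate $\ell_p$ voltage objectives coarsely. Such a guarantee does not determine individual predictions. For example, any sparse subgraph of the complete graph has a node $v$ with $o(n)$ neighbours. Label these neighbours $+1$, and label all other nodes except $v$ with $-1$. The exact prediction at $v$ is $-1+o(1)$ and the sparse prediction is $+1$, however well the objective is approximated. We know of no node-wise sparsification guarantee on general graphs for any $p\neq2$.

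**Our contribution.** We determine the one-pass space complexity of $p$-Laplacian learning with additive error $\varepsilon$, for every $p$. In the table, weights are polynomially bounded and $\zeta>0$ is arbitrary.

| Method | Sufficient, for all nodes | Necessary, even for one node |
|---|---|---|
| min-cut, $p=1$ | store the graph | $\Omega(n^2)$ |
| $1<p\le2$ | $\widetilde O(n/\varepsilon^2)$ | $\Omega(n/\varepsilon^2)$ |
| $2<p<\infty$ | $\widetilde O(n/\varepsilon^{2p-2})$ | $\Omega(n/\varepsilon^{2p-2-\zeta})$ |
| Lipschitz, $p=\infty$ | store the graph | $\Omega(n^2)$ |

The algorithm is the spanner-based sampling of Koutis [16], arranged by merge-and-reduce [6]. What is new is its guarantee. We prove a sampling inequality whose error involves only the edges on which a perturbation of the solution varies. It is proved by chaining, as are the bounds in [13, 14]. Its locality allows a level-set iteration in the style of De Giorgi [10], which turns energy estimates into a bound at every node without any expansion assumption.

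The lower bound for $p>2$ explains the exponent. One edge can displace a node of degree $D$ by about $\rho=D^{-1/(p-1)}$. We connect about $\rho^{-1/2}$ such displacements in series, which gives a signal $\varepsilon\approx\sqrt\rho$. The nonlinearity lets the sign of this signal depend on high-order parities of the edges, which a small memory cannot retain. Parities are used for streaming lower bounds by Verbin and Yu [28], and our way of hiding them comes from bounded-storage cryptography [11, 22].

## 2 Graph-Based Semi-Supervised Learning

**Notation.** Let $\mathcal G=(\mathcal X,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes, at most $m$ edges, and weights $w_e\in[1,W]$. Parallel edges are allowed. We orient each edge $e=(u,v)$ arbitrarily and write $\nabla_e f=f_u-f_v$. For an accuracy $\varepsilon$ and a failure probability $\delta$, both in $(0,1/2]$, put
$$\Lambda=\lceil\log_2(nmW/(\varepsilon\delta))\rceil .$$
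The notation $\widetilde O$ hides powers of $\Lambda$.

**Regularizers.** Fix $0<r\le1$ and $q\ge2$. We call $\Psi(x)=\int_0^x\psi$ an *$(r,q)$-regularizer* if $\psi$ is odd, $\psi(1)=1$, and on $(0,\infty)$
$$\psi(x)/x^{r}\ \text{ is nondecreasing},\qquad \psi(x)/x^{q-1}\ \text{ is nonincreasing}.$$
This is Lieberman's growth condition [20]. The $p$-Laplacian penalty $|x|^p/p$ satisfies it with $r=\min\{1,p-1\}$ and $q=\max\{2,p\}$. Normalized sums of such powers are also covered.

**The learning problem.** Given labels $y\in[-1,1]^{\mathcal X}$ and confidences $\kappa\in[0,\infty]^{\mathcal X}$, not all zero, the exact solution $\widehat f$ minimizes
$$\Phi_{\mathcal G}(f)=\sum_e w_e\Psi(\nabla_e f)+\frac12\sum_v\kappa_v(f_v-y_v)^2. \tag{1}$$
Unlabeled nodes have $\kappa_v=0$. The value $\kappa_v=\infty$ stands for the constraint $f_v=y_v$, and such nodes are omitted from sums involving $\kappa$. The regularized HFS in [9, Eq. 1] is the case $\Psi(x)=x^2/2$, with $\kappa_v=1/(\gamma l)$ on the $l$ labeled nodes.

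Clipping to $[-1,1]$ does not increase (1), so a minimizer exists in $[-1,1]^{\mathcal X}$. It is unique because $\Psi$ is strictly convex, $\mathcal G$ is connected and $\kappa\ne0$. For every $g$ that vanishes on the constrained nodes, the minimizer $f$ satisfies
$$\sum_e w_e\psi(\nabla_e f)\nabla_e g+\sum_v\kappa_v(f_v-y_v)g_v=0. \tag{2}$$

## 3 Sparsification for Nonlinear Graph-Based SSL

We sample an edge only when many short paths of comparable weight can stand in for it. Let $\ell=3\Lambda$.

**Definition 1.** A *block* is a set $\Delta$ of edges with weights in an interval $[\omega,2\omega)$. A *$K$-split* of $\Delta$ is a partition into sets $T_1,\dots,T_K,F$ such that, for every $j$, the endpoints of each $e\in F$ are joined by a path of at most $\ell$ edges in $T_j$.

**Computing a split.** We use ball growing [5] and ignore the weights. Pick a node, and take the smallest radius $i$ at which its balls satisfy $|B_{i+1}|\le2|B_i|$. Then $i\le\log_2n$. Keep a breadth-first tree of $B_{i+1}$, delete the nodes of $B_i$, and repeat. This takes linear time and keeps at most $2n$ edges. When the first endpoint of an edge is deleted, the current tree joins its endpoints by at most $2i+1\le\ell$ edges. We obtain $T_j$ by running this procedure on $\Delta\setminus(T_1\cup\dots\cup T_{j-1})$.

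> **Input:** a stream of edges, and $n,m,W,\varepsilon,\delta,r,q$.
>
> Let $K=\lceil C\Lambda^{6q-3}\varepsilon^{2-2q}\rceil$ for a large constant $C=C(r,q)$, and let $N=4nK$.
>
> 1. For each level $0\le i<3\Lambda$, keep one buffer for each weight class $[2^c,2^{c+1})$. Insert each arriving edge at level $0$.
> 2. Whenever a buffer at level $i$ holds $N$ edges, compute a $K$-split of it and empty it.
>    - Insert the edges of $T_1,\dots,T_K$ at level $i+1$ unchanged.
>    - For each $e\in F$ draw an independent uniform sign $\sigma_e$. If $\sigma_e=1$, insert $e$ at level $i+1$ with twice its weight. Otherwise discard $e$.
> 3. Abort if an edge reaches level $3\Lambda$.
>
> **Output:** the union $\mathcal H$ of the buffers. Given $(\Psi,\kappa,y)$, predict $\widetilde f=\arg\min\Phi_{\mathcal H}$.

*Figure 1: Sparse-SSL.*

The graph $\mathcal H$ does not depend on the labels or the confidences. It depends on $\Psi$ only through $(r,q)$.

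## 4 Theoretical Analysis

In this section all constants depend only on $r$ and $q$. We begin with the resources used by the algorithm.

**Lemma 1.** *Sparse-SSL stores $O(n\Lambda^{6q-1}\varepsilon^{2-2q})$ edges, builds $\mathcal H$ in expected amortized time $O(K)$ per edge, and aborts with probability at most $\delta/2$.*

*Proof.* Weights never exceed $2^{3\Lambda}W\le2^{4\Lambda}$, so there are $O(\Lambda^2)$ buffers of size $N$. The sets $T_j$ contain at most half of a full buffer, so in expectation at most three quarters of it moves up. The expected number of edges reaching level $i$ is thus at most $(3/4)^im$. For $i=3\Lambda$ this is below $2^{-\Lambda}m\le\delta/2$. Each split takes $O(KN)$ time, which gives the time bound. ∎

**Theorem 1.** *Fix a connected graph $\mathcal G$, an order of its edges, an $(r,q)$-regularizer, and any labels and confidences. With probability at least $1-\delta$, Sparse-SSL satisfies*
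$$\max_{v\in\mathcal X}|\widetilde f_v-\widehat f_v|\le\varepsilon .$$

The bound does not involve the spectrum of $\mathcal G$, the number or position of the labels, or the amount of regularization. If $R$ is the mean squared error on any test set, then
$$\sqrt{R(\widetilde f)}\le\sqrt{R(\widehat f)}+\varepsilon .$$
Hence every generalization bound for the exact method transfers to the sparse one. The two classifiers also agree wherever $|\widehat f_v|>\varepsilon$. Since $\delta$ enters only through $\Lambda$, one graph $\mathcal H$ serves polynomially many learning problems chosen independently of it. The example in Section 1 shows that this independence is needed.

The proof measures a perturbation $x$ of an edge difference $a$ in two ways. For $0<\eta\le1$ and $s=|a|+|x|$, let
$$b(a,x)=\Psi(a+x)-\Psi(a)-\psi(a)x,\qquad z(a,x)=\psi(s)\Big(\eta s+\frac{x^2}{s}\Big)\ \text{ for }x\ne0,$$
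and set $z(a,0)=0$. This last convention is what makes our estimates local.

**Lemma 2.** *With $c_0=r16^{1-q}/8$,*
$$z(a,x)\le2^q\eta\,a\psi(a)+\frac5{c_0}b(a,x),\qquad|\psi(a)x|\le\frac{z(a,x)}{2\sqrt\eta}.$$

*Proof.* Assume $x\ne0$. We claim that $|a+ux|\ge s/16$ on a set of $u\in[0,1/2]$ of measure at least $1/4$. If $|x|\le|a|$, this holds for all such $u$. Otherwise it holds outside the interval of length $1/4$ on which $|a+ux|<|x|/8$.

The growth condition gives $\psi'(v)\ge r\psi(|v|)/|v|$ almost everywhere, and $\psi(s/16)\ge16^{1-q}\psi(s)$. Therefore
$$b(a,x)=x^2\int_0^1(1-u)\psi'(a+ux)\,du\ \ge\ c_0\,\psi(s)x^2/s .$$
If $|x|\le|a|$, then $s\psi(s)\le2^qa\psi(a)$. Otherwise $\eta s\le4x^2/s$. This proves the first inequality. The second follows from $\eta s+x^2/s\ge2\sqrt\eta\,|x|$. ∎

The next lemma is the local sampling inequality. Put $\beta=c_0/10$ and $\tau=4^{-(q+1)\Lambda}$.

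**Lemma 3.** *Let $T_1,\dots,T_K,F$ be a $K$-split of a block $\Delta$ with at most $m$ edges and total weight at most $2^{4\Lambda}$. Fix $a\in[-2,2]^\Delta$ and put $\theta_e(x)=\Psi(a_e+x)-\Psi(a_e)$. Suppose that*
$$C_1\Lambda^{2q+1}\eta^{1-q}\le K\le m$$
*for a large constant $C_1\ge1$. With probability at least $1-2^{-3\Lambda}$ over independent uniform signs $\sigma_e$, every $\varphi\in[0,2]^{\mathcal X}$ satisfies*
$$\Big|\sum_{e\in F}\sigma_ew_e\theta_e(\nabla_e\varphi)\Big|\le\beta\sum_{e\in\Delta}w_ez(a_e,\nabla_e\varphi)+\frac\tau m .$$

*Proof.* **Step 1 (codes).** Consider the scales $\lambda=2,1,\frac12,\dots,\lambda_0$, where $\lambda_0$ is the largest power of two with $3\ell\lambda_0\,4^{q-1}2^{4\Lambda}\le\tau/m$. There are $J=O(\Lambda)$ scales. For each $e\in F$ and each $j$, fix a path in $T_j$ as in Definition 1.

A *code* is a triple $(j,\lambda,k)$ with $k\in\mathbb Z^{T_j}$ and $\|k\|_\infty\le2/\lambda$. It assigns an *estimate* to each $e\in F$ as follows. Sum $\lambda k$ along the path of $e$, respecting orientations. Then move the result towards zero by $2\ell\lambda$, stopping at zero. The *parent* of the code is $(j,2\lambda,k')$, where $k'$ is $k/2$ rounded towards zero. Define
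$$d_e=\frac{w_e}{\omega}\big(\theta_e(\text{estimate})-\theta_e(\text{parent's estimate})\big).$$
These numbers depend only on the code, and they vanish when $k=0$.

For each scale define
$$g_\lambda(s)=\eta s+\frac{\lambda^2}s,\qquad\nu_\lambda=\inf_{s\ge\lambda}\psi(s)g_\lambda(s)>0,\qquad\mu_\lambda=\frac{\beta'K\nu_\lambda}{C_2\Lambda},$$
where $\beta'=\beta/(2J)$. Let $M$ be the number of nonzero entries of $k$. Since $\cosh u\le\exp\min\{|u|,u^2\}$, Markov's inequality shows that
$$\Big|\sum_{e\in F}\sigma_ed_e\Big|\le\sum_{e\in F}\min\Big\{|d_e|,\frac{d_e^2}{\mu_\lambda}\Big\}+\mu_\lambda C_2\Lambda M \tag{3}$$
fails with probability at most $2e^{-C_2\Lambda M}$. The number of codes with a given $M\ge1$ is at most $KJ(4m/\lambda_0)^M=e^{O(\Lambda M)}$. For a large constant $C_2$, (3) therefore holds for all codes with probability at least $1-2^{-3\Lambda}$. We work on this event.

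**Step 2 (encoding $\varphi$).** Given $\varphi$, write $x_e=\nabla_e\varphi$, $s_e=|a_e|+|x_e|$, $z_e=z(a_e,x_e)$ and $Z_\Delta=\sum_{e\in\Delta}w_ez_e$. Choose $j$ with $\sum_{e\in T_j}w_ez_e\le Z_\Delta/K$.

At scale $\lambda$, use the code obtained by rounding $x/\lambda$ towards zero on $T_j$, and call its estimates $x_e^\lambda$. Its parent is the corresponding code at scale $2\lambda$, and the code at scale $4$ is zero. Each path sum is within $\ell\lambda$ of $x_e$. Hence $x_e^\lambda$ lies between $0$ and $x_e$, is within $3\ell\lambda$ of $x_e$, and vanishes unless $|x_e|\ge\lambda$. Between $0$ and $x_e$ we have $|\theta_e'|\le\psi(s_e)$, so
$$|d_e|\le12\ell\lambda\,\psi(s_e)\,\mathbf 1\{|x_e|\ge\lambda\}. \tag{4}$$

An edge with $|x_e|\ge\lambda$ has $z_e\ge\psi(s_e)g_\lambda(s_e)\ge\nu_\lambda$. Thus $\omega M\nu_\lambda\le Z_\Delta/K$, and the last term of (3) is at most $\beta'Z_\Delta/\omega$.

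**Step 3 (one edge at one scale).** We show that
$$\min\{|d_e|,d_e^2/\mu_\lambda\}\le\beta'z_e. \tag{5}$$
Assume $|x_e|\ge\lambda$, and write $s=s_e$, $g=g_\lambda$ and $\Theta=12\ell/(\beta'\eta)\ge1$. If $s\ge\Theta\lambda$, then (4) gives $|d_e|\le\beta'\eta s\psi(s)\le\beta'z_e$.

Suppose instead that $\lambda\le s\le\Theta\lambda$. We claim that every $s'\ge\lambda$ satisfies
$$\eta\lambda^2\psi(s)\le\Theta^{q-2}g(s)\,\psi(s')g(s').$$
For $s'\ge s$, use $g(s)g(s')\ge4\eta\lambda^2$ and $\psi(s')\ge\psi(s)$. For $s'<s$, use $g(s)g(s')\ge\eta\lambda^2s/s'$ and
$$\psi(s)\le(s/s')^{q-1}\psi(s')\le\Theta^{q-2}(s/s')\psi(s').$$
Take the infimum over $s'$ in the claim. Together with (4) and $12\ell=\beta'\eta\Theta$, this gives
$$\frac{d_e^2}{\mu_\lambda}\le\frac{\beta'^2\eta\,\Theta^q\,\nu_\lambda}{\mu_\lambda}\,\psi(s)g(s)\le\beta'\,\frac{C_2\Lambda\eta\Theta^q}{K}\,z_e .$$
Since $\Lambda\eta\Theta^q=O(\Lambda^{2q+1}\eta^{1-q})$, (5) follows when $C_1$ is large.

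**Step 4 (summing the scales).** By (3), Step 2 and (5), each scale satisfies $\omega|\sum_e\sigma_ed_e|\le2\beta'Z_\Delta$. The sum over the $J$ scales telescopes, and gives
$$\Big|\sum_{e\in F}\sigma_ew_e\theta_e(x_e^{\lambda_0})\Big|\le\beta Z_\Delta .$$
Replacing $x_e^{\lambda_0}$ by $x_e$ changes the left side by at most $3\ell\lambda_0\psi(4)2^{4\Lambda}\le\tau/m$. ∎

*Proof of Theorem 1.* If $K>m$, no buffer fills and $\mathcal H=\mathcal G$. Assume $K\le m$. Let $\eta\le1$ satisfy the hypothesis of Lemma 3; we fix its value in Step 5. That hypothesis implies $\eta\ge1/m\ge2^{-\Lambda}$.

**Step 1 (one level).** Let $\mathcal G_i$ consist of the edges that finish in buffers of levels below $i$, together with all edges ever inserted at level $i$, with their weights at insertion. Then $\mathcal G_0=\mathcal G$, and $\mathcal G_{3\Lambda}=\mathcal H$ unless the algorithm aborts. By Definition 1, each $\mathcal G_i$ is connected. Its weights are at least $1$ and their sum is at most $2^{4\Lambda}$.

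Condition on the signs drawn below level $i$. This fixes $\mathcal G_i$, the disjoint blocks processed at level $i$, and their splits. The graph $\mathcal G_{i+1}$ arises by replacing $w_e$ with $(1+\sigma_e)w_e$ on the sets $F$.

Let $f$ and $f'$ minimize $\Phi=\Phi_{\mathcal G_i}$ and $\Phi'=\Phi_{\mathcal G_{i+1}}$. Put $a_e=\nabla_ef$ and $h=f'-f$. The vector $a$ does not depend on the signs at level $i$, so Lemma 3 applies. Assume that its conclusion holds for each of the at most $m$ blocks.

For $t\ge0$ let $\varphi=(h-t)_+$ and $x_e=\nabla_e\varphi$. With sums over the edges of $\mathcal G_i$, define
$$A(t)=\sum_{e\text{ meets }\{h>t\}}w_ea_e\psi(a_e),\qquad Z(t)=\sum_ew_ez(a_e,x_e),\qquad Q(t)=\frac12\sum_v\kappa_v\varphi_v^2 .$$
Thus $A(t)$ is the energy of the old solution on the region where the prediction rises by more than $t$. We show that it decays exponentially in $t$.

**Step 2 (the error has small energy).** If $U$ is convex and $x$ lies between $0$ and $u$, then
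$$U(a+x)+U(a+u-x)\le U(a)+U(a+u).$$
Each $\varphi_v$ lies between $0$ and $h_v$, and each $\nabla_e\varphi$ lies between $0$ and $\nabla_eh$. Moreover, $\varphi$ vanishes on the constrained nodes. Applying the inequality term by term gives
$$\Phi'(f+\varphi)+\Phi'(f'-\varphi)\le\Phi'(f)+\Phi'(f').$$
Since $f'$ minimizes $\Phi'$, it follows that $\Phi'(f+\varphi)\le\Phi'(f)$.

Put $B=\sum_ew_eb(a_e,x_e)$. By (2), $\Phi(f+\varphi)-\Phi(f)=B+Q(t)$. Subtracting and using Lemma 3 on each block, we obtain
$$B+Q(t)\le-\sum_{e\text{ sampled}}\sigma_ew_e\theta_e(x_e)\le\beta Z(t)+\tau .$$
Every edge with $x_e\ne0$ meets $\{h>t\}$, so Lemma 2 gives $Z(t)\le2^q\eta A(t)+5B/c_0$. As $5\beta/c_0=1/2$, the term $B$ can be absorbed. For a constant $C_3\ge1$ we get
$$Z(t)+Q(t)\le C_3\big(\eta A(t)+\tau\big). \tag{6}$$

**Step 3 (the old solution has small energy on the next level set).** Let $\alpha=4C_3\sqrt\eta$ and $\chi=\min\{1,\varphi/\alpha\}$. We apply (2) with $g=\chi^2f$. With a bar denoting the average over the two endpoints of $e$,
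$$\nabla_e(\chi^2f)=\overline{\chi^2}\,a_e+\overline f\,\nabla_e(\chi^2).$$
On edges meeting $\{h>t+\alpha\}$ we have $\overline{\chi^2}\ge1/2$. On all edges we have $a_e\psi(a_e)\ge0$, $|\overline f|\le1$ and $|\nabla_e(\chi^2)|\le2|x_e|/\alpha$. Finally, $|(f_v-y_v)f_v|\le2$. By Lemma 2,
$$\frac{A(t+\alpha)}2\le\frac2\alpha\sum_ew_e|\psi(a_e)x_e|+\frac2{\alpha^2}\sum_v\kappa_v\varphi_v^2\le\frac{Z(t)}{\alpha\sqrt\eta}+\frac{4Q(t)}{\alpha^2}\le\frac{Z(t)+Q(t)}{4C_3\eta}.$$
Combining this with (6) gives
$$A(t+\alpha)\le\frac12\Big(A(t)+\frac\tau\eta\Big). \tag{7}$$

**Step 4 (iteration).** We have $A(0)\le2^{4\Lambda+q}$. By (7), $A(t)\le2\tau/\eta$ at some $t=O(\Lambda\alpha)$. At this $t$, (6) gives $Z(t)=O(\tau)$. Every edge satisfies
$$w_ez(a_e,x_e)\ge\psi(|x_e|)x_e^2/4\ge(|x_e|/2)^{q+1},$$
so $|x_e|=O(4^{-\Lambda})$.

The function $\varphi$ vanishes at some node. This is clear if a node is constrained. Otherwise, (2) with $g=\mathbf 1$, applied in both graphs, gives $\sum_v\kappa_vh_v=0$, so some $h_v\le0$. By connectivity, $\varphi=O(n4^{-\Lambda})=O(\eta)$ everywhere. Hence $\max_vh_v=O(\Lambda\sqrt\eta)$. The same argument for the labels $-y$, with a second application of Lemma 3, bounds $\max_v(-h_v)$.

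**Step 5 (all levels).** Summing over the $3\Lambda$ levels gives $\|\widetilde f-\widehat f\|_\infty\le C_4\Lambda^2\sqrt\eta$ for a constant $C_4\ge1$. Choose $\eta=(\varepsilon/(C_4\Lambda^2))^2$. Lemma 3 then requires $K\ge C_1C_4^{2q-2}\Lambda^{6q-3}\varepsilon^{2-2q}$, which is the choice in Figure 1. The total failure probability is at most $\delta/2+6\Lambda m2^{-3\Lambda}\le\delta$. ∎

## 5 Lower Bounds

We now compare Sparse-SSL with arbitrary randomized one-pass algorithms, which need not store a graph. Their task is easier than the one in Theorem 1. Three nodes carry the hard labels $-1,0,1$, a fourth is the test node, and all four are known in advance. After reading a connected graph on $n$ nodes with integer weights, the algorithm must output the $p$-Laplacian prediction at the test node within $\varepsilon$, with probability at least $2/3$.

For $p=1$ the penalty is $|x|$, and our instances have a unique minimizer. For $p=\infty$ the solution is characterized by
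$$\max_{v\sim u}w_{uv}(f_v-f_u)+\min_{v\sim u}w_{uv}(f_v-f_u)=0$$
at each unlabeled node $u$ [19].

**Theorem 2.** *Any such algorithm needs the following number of bits. Constants may depend on $p$ and $\zeta$. In (a)–(c) the weights are at most $n^3$.*

*(a) $\Omega(n\,\varepsilon^{2-2p+\zeta})$, for $2<p<\infty$, any $\zeta>0$, sufficiently small $\varepsilon$, and $n\ge C\varepsilon^{1-2p}$.*

*(b) $\Omega(n/\varepsilon^2)$, for $1<p\le2$, sufficiently small $\varepsilon$, and $n\ge C\varepsilon^{-2}$.*

*(c) $\Omega(n^2)$, for $p\in\{1,\infty\}$ and $\varepsilon=1/4$.*

*(d) $\Omega(n^{2-2/p})$, for $2<p<\infty$ and $\varepsilon=1/4$, if weights up to $2^n$ are allowed.*

Take $1<p<\infty$, polynomially bounded $m$ and $W$, and $\varepsilon=n^{-c}$ for a sufficiently small fixed $c>0$. Theorems 1 and 2 then show that the space complexity is
$$n^{1+c\max\{2,\,2p-2\}\pm o(1)}.$$
Part (d) shows that the dependence on $W$ in Theorem 1 cannot be removed. The lower bounds also hold, after halving $\varepsilon$, for root-mean-square error over all nodes: attach half of the nodes to the test node as leaves.

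**Cells.** In each reduction, Alice streams some edges and sends the memory state to Bob, who streams the rest. Alice encodes a matrix $X\in\{\pm1\}^{D\times D}$ in a *cell*. The cell has *sources* $a^\pm$ and *sensors* $u^\pm$, for $a,u\in[D]$. For each sign $e$, a unit edge joins $u^e$ to $a^{eX_{au}}$. Every node of the cell has degree $D$.

Bob *ties* each source to one other node, its *anchor*, by an edge of weight $D^3$. For $1<p<\infty$ let $\psi(x)=|x|^{p-2}x$ and $\rho=D^{-1/(p-1)}$, so that $D\psi(\rho x)=\psi(x)$. By (2), the currents $w_e\psi(\nabla_ef)$ balance at every unlabeled node. A tie therefore carries current at most $D\psi(2)$, and
$$|f(\text{source})-f(\text{anchor})|\le2\rho^2. \tag{8}$$

Bob attaches unused sources and spare nodes to the label $0$, and he joins the three labeled nodes to each other. He can read the value of any node by attaching the test node to it as a leaf. These additions do not change the values considered below.

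**Parities in the $p$-mean.** For $\xi\in\{\pm1\}^t$, the *$p$-mean* $\mu(\xi)$ is the solution of $\sum_j\psi(\xi_j-\mu)=0$. If a fraction $x$ of the entries equal $+1$, then
$$\mu(\xi)=\frac{x^{1/(p-1)}-(1-x)^{1/(p-1)}}{x^{1/(p-1)}+(1-x)^{1/(p-1)}}. \tag{9}$$

**Lemma 4.** *Let $p>2$. For every $k_0\ge1$ there are integers $t\ge k\ge k_0$ and a number $d_*\ne0$ with the following property. For $\sigma=\pm1$, let $\Xi_\sigma=\{\xi\in\{\pm1\}^t:\xi_1\cdots\xi_k=\sigma\}$. Then the continuous, strictly decreasing function*
$$\Gamma_\sigma(d)=\frac1{|\Xi_\sigma|}\sum_{\xi\in\Xi_\sigma}\psi(\mu(\xi)-d)$$
*has its root at $\sigma d_*$.*

*Proof.* By (9), $\psi(\mu(\xi))=P(x)$ for a continuous function $P$ that does not depend on $t$. Near zero, $P(x)+1$ is of order $x^{1/(p-1)}$, so $P$ is not a polynomial.

Suppose that $\psi\circ\mu$ had multilinear degree below $k_0$ for every $t$. By symmetry, $P$ would agree on $\{0,1/t,\dots,1\}$ with a polynomial of degree below $k_0$. These polynomials coincide for $t=k_0,2k_0,4k_0,\dots$, so by continuity $P$ would be a polynomial.

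Hence $c_*=\mathbb E[\psi(\mu(\xi))\,\xi_1\cdots\xi_k]\ne0$ for some $t\ge k\ge k_0$, where $\xi$ is uniform. Since $\psi\circ\mu$ is odd, it has mean zero and $k$ is odd. It follows that $\Gamma_\sigma(0)=\sigma c_*\neq0$ and $\Gamma_{-1}(d)=-\Gamma_1(-d)$, which proves the claim. ∎

**Hiding the parities.** Let $B$ and $D$ be even, and let $1\le M\le B/2$. Alice holds $tB$ cells with independent uniform matrices, indexed by $(j,b)\in[t]\times[B]$. For each $j$, their entries form a string $X^j$ with positions $(b,a,u)$ in lexicographic order.

Bob's *key* consists of independent uniform triples $(b_j,a_j,u_j)\in[B/2]\times[D]\times[D/2]$, for $j\in[t]$. Each triple has $L=BD^2/4$ possible values. For $(i,v)\in[M]\times[D/2]$ put
$$\pi_j(i,v)=(b_j+i,\ a_j,\ u_j+v),\qquad Y_{iv}=\prod_{j\le k}X^j[\pi_j(i,v)].$$
Bob receives the key and the vector $\sigma Y$, where $\sigma$ is an independent uniform sign.

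The next lemma is a variant of the security theorem for Maurer's cipher [22], which Dziembowski and Maurer [11] proved with martingales. We prove the form we need from Rio's inequality [24]: for $s\ge2$, martingale differences $\delta_i$ satisfy $\|\sum_i\delta_i\|_s^2\le(s-1)\sum_i\|\delta_i\|_s^2$.

**Lemma 5.** *If Bob recovers $\sigma$ with probability at least $2/3$ from a message of $s\ge2$ bits, then $s\ge L(3MD)^{-2/k}$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. Order the pairs $(i,v)$ lexicographically and fix one of them. Let $Q\in[-1,1]$ be any function of the message, the key and the earlier entries of $Y$.

Substitute a fixed string $\mathfrak m$ for the message, and average $QY_{iv}$ over the key. The result has the form
$$S_{\mathfrak m}=L^{-k}\sum_{\pi_1,\dots,\pi_k}Q_\pi\prod_{j\le k}X^j[\pi_j],\qquad|Q_\pi|\le1,$$
where each $\pi_j$ takes $L$ values. Since $\pi_j(i,v)$ increases with $(i,v)$, the coefficient $Q_\pi$ depends on $X^j$ only through positions before $\pi_j$.

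Fix $\pi_1,\dots,\pi_{j-1}$. The inner sums over $\pi_{j+1},\dots,\pi_k$, indexed by $\pi_j$, are martingale differences when we first reveal the other strings and then reveal $X^j$ in order. Applying Rio's inequality $k$ times gives $\|S_{\mathfrak m}\|_s\le(s/L)^{k/2}$. The key is independent of Alice's input, so for the true message
$$\mathbb E[QY_{iv}]\le\mathbb E\max_{\mathfrak m}|S_{\mathfrak m}|\le\Big(\sum_{\mathfrak m}\mathbb E|S_{\mathfrak m}|^s\Big)^{1/s}\le2(s/L)^{k/2}.$$

Replace the $MD/2$ entries of $Y$ by independent uniform signs, one at a time from the last to the first. By the last display, each replacement changes the law of (message, key, $Y$) by at most $(s/L)^{k/2}$ in total variation. The final law is invariant under negating $Y$. Bob's views for $\sigma=1$ and $\sigma=-1$ are therefore within $MD(s/L)^{k/2}$ of each other. This distance must be at least $1/3$. ∎

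*Proof of Theorem 2(a).* Take $t,k,d_*$ from Lemma 4 with $k\ge8(p-1)/\zeta$. Let $\vartheta$ be the reciprocal of a large integer. Let $D$ be a multiple of $2/\vartheta^2$ with $\rho\le\vartheta^3$, and put $M=\lfloor(\vartheta^3/\rho)^{1/2}\rfloor$. In Steps 2–4, the constants in $O(\cdot)$ depend only on $p$ and $t$, and $o(1)$ tends to zero with $\vartheta$, uniformly in $D$ and in the inputs.

**Step 1 (Bob's graph).** Bob uses *hubs* $h_0,\dots,h_M$, where $h_0$ is the node labeled $0$ and $h_M$ is the test node. *Layer* $i\in[M]$ contains the cells $(j,b_j+i)$, for $j\in[t]$. In each of these cells he ties $a_j^\pm$ to the labels $\pm1$, and all other sources to $h_{i-1}$. The sensor $u^e$ then has exactly one neighbour tied to a label $\pm1$. We call that label, $eX_{a_ju}$, the *sign* of the sensor.

For each $v\in[D/2]$ and each $e\in\{\pm1\}^t$ with $e_1\cdots e_k=\sigma Y_{iv}$, he adds a *gate* node to layer $i$. For each $j$, he joins the gate to the sensor $(u_j+v)^{e_j}$ of cell $(j,b_j+i)$ with weight $\vartheta D$. He also joins it to $h_i$ with weight $\vartheta^2D$.

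The sensors of this gate have signs $\xi_j=e_jX^j[\pi_j(i,v)]$. For each $(i,v)$, these sign vectors run through $\Xi_\sigma$ exactly once. Bob can thus build the graph without knowing $\sigma$, although every gate sees the parity $\sigma$.

**Step 2 (balance equations).** Let $f$ be the solution. For a sensor or gate $o$ in layer $i$, write $\bar o=(f(o)-f(h_{i-1}))/\rho$. Put $d_i=(f(h_i)-f(h_{i-1}))/\rho$. Let $I_u$ be the current into a sensor $u$ from its neighbour tied to a label $\pm1$. By (8), balance at a sensor $u$ and at a gate $g$ reads
$$I_u=\frac1D\sum_{c=1}^{D-1}\psi(\bar u+\epsilon_{u,c})+\vartheta\sum_{g\sim u}\psi(\bar u-\bar g),\qquad|\epsilon_{u,c}|\le2\rho, \tag{10}$$
$$\sum_{u\sim g}\psi(\bar u-\bar g)=\vartheta\,\psi(\bar g-d_i). \tag{11}$$
Each sensor meets at most $2^t$ gates.

Next, sum the balance equations over $h_i,\dots,h_M$ and over the gates, sensors and hub-tied sources of the layers after $i$. Internal currents cancel, leaving
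$$\vartheta^2\sum_{g\text{ in layer }i}\psi(\bar g-d_i)=-\sum_{u\text{ in layers}>i}I_u. \tag{12}$$
If $u$ has sign $\xi_u$, then $|I_u|\le\psi(2)$ and $I_u=\xi_u+O(|f(u)|+\rho^2)$, because $\psi$ is Lipschitz on $[-2,2]$. The signs cancel in (12), since $u^+$ and $u^-$ have opposite signs.

**Step 3 (an a priori bound).** Let $d=\max\{8,\max_i|d_i|\}$. We claim that all $|\bar u|$ and $|\bar g|$ are at most $d$. Suppose that the largest of the values $\bar u,\bar g$ in some layer exceeds $d$. If it is attained at a gate, the left side of (11) is nonpositive and the right side is positive. If it is attained at a sensor, the right side of (10) is at least $\psi(6)/2>\psi(2)$. Both are impossible, and the smallest value is treated symmetrically.

Now (10) gives
$$(1-1/D)\,\psi(|\bar u|-2\rho)\le\psi(2)+\vartheta2^t\psi(2d),$$
so $|\bar u|\le2+o(1)d$. By (11), $\bar g$ lies within $o(1)d$ of the interval spanned by its sensors. Hence $|\bar g|\le d/2$ for small $\vartheta$.

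Every sensor in a layer has $|f(u)|\le M\rho d$. A layer has $2tD$ sensors and $2^{t-2}D$ gates, so (12) yields
$$\Big|\operatorname*{avg}_{g\text{ in layer }i}\psi(\bar g-d_i)\Big|=O(M^2\rho d/\vartheta^2)=O(\vartheta d). \tag{13}$$
If $d>8$, consider a layer with $|d_i|=d$. All terms of its average have the same sign and magnitude at least $\psi(d/2)\ge d/2$. This contradicts (13) for small $\vartheta$. Therefore $d=8$.

**Step 4 (the displacements add up).** All normalized values are now bounded, and $|f(u)|\le8M\rho=o(1)$. Equation (10) gives $\bar u=\xi_u+o(1)$. Equation (11) then gives $\bar g=\mu(\xi)+o(1)$, where $\xi$ is the sign vector of the gate. Thus (13) says that $\Gamma_\sigma(d_i)=o(1)$, and Lemma 4 gives $d_i=\sigma d_*+o(1)$ for every $i$.

Fix $\vartheta$ so small that this last error is at most $|d_*|/2$. Then $f(h_M)=\rho\sum_id_i$ has the sign of $\sigma d_*$, and
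$$|f(h_M)|\ge M\rho|d_*|/2\ge c\sqrt\rho$$
for a constant $c>0$.

**Step 5 (parameters).** Take the largest admissible $D$ with $c\sqrt\rho>\varepsilon$. For small $\varepsilon$ this gives $D=\Theta(\varepsilon^{2-2p})$ and $M=\Theta(1/\varepsilon)$. The graph has $O(BD)$ nodes, so we may take $B=\Theta(n/D)$. The assumption on $n$ ensures that $B\ge2M$. An $\varepsilon$-accurate prediction reveals $\sigma$. Since $M\le D$, Lemma 5 gives
$$s=\Omega(nD^{1-4/k})=\Omega(n\,\varepsilon^{2-2p+\zeta}).\qquad∎$$

*Proof of Theorem 2(b).* This is a gap-Hamming argument, as in [4]. Let $D=\lfloor(20\varepsilon)^{-2}\rfloor$. Alice streams $B=\Theta(n/D)$ independent uniform cells. Bob picks a cell, an index $u$ and a vector $y\in\{\pm1\}^D$, all uniformly. He ties each $a^\pm$ in that cell to the label $\pm y_a$, and he reads $u^+$.

By (8), $f(u^+)$ is within $2\rho^2\le2D^{-2}<\varepsilon$ of the $p$-mean of the signs $y_aX_{au}$. Put $V=D^{-1/2}\sum_ay_aX_{au}$. By (9) and $p\le2$, this $p$-mean has the sign of $V$ and magnitude at least $|V|/\sqrt D$. An accurate output therefore has the sign of $V$ whenever $|V|\ge0.1$.

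Raise the success probability to $0.99$ by taking the median of a constant number of copies, and let $Q$ be the sign of the output. Since $\mathbb EV^2=1$ and $\mathbb EV^4\le3$, we have $\mathbb E|V|\ge3^{-1/2}$. Hence
$$\mathbb E[QV]\ge3^{-1/2}-2\sqrt{0.01}-0.2>0.17 .$$
Fix the algorithm's randomness so that this bound still holds. For a fixed message, the average of $QV$ over Bob's choices is a linear form in Alice's signs. By Bessel's inequality in $y$, its squared coefficients sum to at most $1/(BD^2)$. By Hoeffding's inequality, the expected maximum of $2^s$ such forms is $O(\sqrt{s/(BD^2)})$. Thus $s=\Omega(BD^2)=\Omega(n/\varepsilon^2)$. ∎

The remaining parts also use the indexing bound [17]: a one-way message from which any requested one of $D^2$ bits can be recovered with probability $2/3$ has $\Omega(D^2)$ bits.

*Proof of Theorem 2(c).* Use a single cell with $D=\Theta(n)$ odd. For $p=1$, let Bob act as in (b). Since $D^3>D$, every minimizer gives each source the value of its anchor. The sensor $u^+$ then takes the majority value $\operatorname{sign}V$, and the argument in (b) gives $s=\Omega(D^2)$.

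For $p=\infty$, suppose that Bob wants $X_{au}$. He ties $a^+$ to the label $+1$ and all other sources to $-1$. Each source is within $2/D^3$ of its anchor, and $f(u^+)$ is the midpoint of its extreme neighbours. This is $0$ if $X_{au}=1$ and $-1$ otherwise, up to an error of $2/D^3$. The indexing bound applies. ∎

*Proof of Theorem 2(d).* Alice streams $M=\lceil2/\rho\rceil$ copies of one cell. All weights in copy $i$, including the ties of its sources, are multiplied by $D^{3(M-i)}$. Suppose that Bob wants $\sigma=X_{au}$. He ties $a^\pm$ in each copy to the labels $\pm1$. He ties the other sources of copy $i$ to the sensor $u^+$ of copy $i-1$, or to the label $0$ when $i=1$.

Let $g_i$ be the value of $u^+$ in copy $i$, and let $g_0=0$. Relative to the edge weight in copy $i$, the ties of copy $i+1$ carry total current at most $2D\cdot D\psi(2)/D^3$. By (8), balance at this sensor reads
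$$\psi\big(\sigma-g_i+O(\rho^2)\big)+O(1/D)=\sum_{c=1}^{D-1}\psi\big(g_i-g_{i-1}+O(\rho^2)\big).$$
For large $D$, it follows that $\sigma g_i<1/2$ implies $\sigma(g_i-g_{i-1})\ge\rho/4$. By induction, $\sigma g_i\ge\min\{1/2,\,i\rho/4\}$. Thus $\sigma g_M\ge1/2$, and Bob recovers $\sigma$.

The graph has $n=\Theta(D^{p/(p-1)})$ nodes, and its weights are at most $D^{3M}\le2^n$. The indexing bound gives $s=\Omega(D^2)=\Omega(n^{2-2/p})$. ∎

## 6 Conclusions and Future Work

For every $1<p<\infty$, all predictions of $p$-Laplacian learning survive a label-independent, one-pass sparsification to nearly linear size. The optimal exponent of $1/\varepsilon$ equals $2$ up to $p=2$ and $2p-2$ beyond it. The larger powers that are used to cope with scarce labels therefore have an unavoidable cost in memory. At $p=1$ and $p=\infty$, quadratic memory is necessary.

Several questions remain open. We did not optimize the logarithmic factors, which are large, and we make no claim about practical performance. The factor $\varepsilon^{\zeta}$ in Theorem 2(a) may be removable. We do not know whether a dependence on the weight range is necessary for $1<p<2$. Finally, our splits rely on short paths, and it is not clear whether the same guarantee is possible in nearly linear space when edges can also be deleted.
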